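# Non-Asymptotic Support Recovery for Low-Pass Deconvolution of Positive Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of $N$ positive spikes by the BLASSO. Denoyelle, Duval and Peyré proved exact support recovery when a fixed configuration shrinks to a point, under a non-degeneracy hypothesis on the filter. For the ideal low-pass filter, we remove both the hypothesis and the passage to the limit. For every cutoff frequency $f_c\ge N$, the spikes may be placed arbitrarily in an arc of length $cN/f_c$, and all constants are absolute. The BLASSO then returns exactly $N$ well-located spikes as soon as their separation exceeds $Cf_c^{-1}(\text{noise}/\text{amplitude})^{1/(2N-1)}$, which is optimal among all methods up to the value of $C$. For several distant clusters, the exponent depends only on the size of the largest one. The main step is a uniform lower bound on the gap between the vanishing derivatives precertificate and $\pm1$.

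## 1 Introduction

### 1.1 Super-Resolution of Positive Spikes

Let $X$ be the line or the torus, $\mathcal H$ a real Hilbert space, $\varphi:X\to\mathcal H$ a smooth kernel, and $\Phi m=\int\varphi\,dm$. We wish to recover
$$m_0=\sum_{i=1}^Na_i\delta_{x_i},\qquad a_i>0,$$
from $\Phi m_0+w$, where $w$ is some noise. The reference example is the *ideal low-pass filter*. To avoid half-angles we write it on $\mathbb T=\mathbb R/\pi\mathbb Z$:
$$\varphi(x)=\frac1{\sqrt M}\sum_{|k|\le f_c}e^{2\mathrm ik(\cdot-x)}\in L^2(\mathbb T,dx/\pi),\qquad M=2f_c+1.\tag{1}$$
Then $\|\varphi(x)\|=1$, and the Rayleigh length is of order $1/M$.

### 1.2 The BLASSO

The BLASSO is the convex program over signed Radon measures
$$\min_m\ \tfrac12\|\Phi m-\Phi m_0-w\|^2+\lambda|m|(X).\tag{$\mathcal P_\lambda$}$$
It is given neither the number of spikes nor their sign. We use the following standard facts [9]. Put $p=(\Phi m_0+w-\Phi m)/\lambda$. Then $m$ is a solution if and only if $|\Phi^*p|\le1$ and $\int\Phi^*p\,dm=|m|(X)$. All solutions share the same $p$.

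### 1.3 Previous Works

**Support recovery.** Signed spikes are identifiable under a separation condition [5], while positive ones need no separation [6]. At low noise, the number of spikes is preserved if the vanishing derivatives precertificate is non-degenerate [9].

The closest work is that of Denoyelle, Duval and Peyré [7]. They take $x_i=tz_i$ with $(a,z)$ fixed, and assume that a limit precertificate $\eta_W$ is non-degenerate. If $t$, $\|w\|/\lambda$ and $\lambda/t^{2N-1}$ are small enough, they obtain a unique solution with $N$ spikes and an error $O(\lambda/t^{2N-1})$ on $(a,z)$. The thresholds depend on $\varphi$, $N$, $a$ and $z$ in an unquantified way.

**The non-degeneracy hypothesis.** It holds for Gaussian and Laplace kernels [7, 8]. For (1), it is observed numerically in [7]. Poon and Peyré [17] prove $\eta_W<1$ off the origin for $N=f_c$, and list the other cases as open.

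In fact $\eta_W$ is the transfer function of the least-squares smoothing formula. The inequality $|\eta_W|<1$ off the origin is therefore the stability theorem of Greville [10], whose continuous analogue is studied in [19, 13]. We do not claim this qualitative statement. Combined with [7], it gives no estimate of the admissible cluster width or of the constants.

**Optimal rates.** Minimax rates for clusters are found in [2, 11], and the resolution limit of positive spikes in [12]. These results do not concern the BLASSO. Stability on a grid, without support recovery, is proved in [16].

### 1.4 Contributions

**Main results.** Theorem 1 shows that the precertificate of (1) is non-degenerate, with an absolute margin, for any $N$ nodes within $cN$ Rayleigh lengths. Theorem 2 deduces exact support recovery, with no non-degeneracy hypothesis and with explicit dependence on $N$, $f_c$, the amplitudes and the positions. It allows several clusters, an extension suggested in [7].

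**Extensions.** For general kernels, Theorem 3 makes the result of [7] uniform in the amplitudes and in the shape of the cluster.

**Borrowed tools.** The differential system of Section 3 is of the type used for semi-classical orthogonal polynomials [14, 18]. Removing a vector field to compare two orthogonal systems is in the spirit of [3]. We also use an averaging argument from [4], monotonicity of Sturm–Liouville arches [15], decimation [2], near-orthogonality of clusters [1], and polynomial test functions as in [20].

**Roadmap.** Section 2 states the results. Sections 3 and 4 prove Theorem 1, and Section 5 builds the solution. The remaining proofs are in the Appendix.

### 1.5 Notations

Unless stated otherwise, $c,C>0$ and the constants in $O(\cdot)$ and $\asymp$ are absolute and may change from line to line.

**Trigonometric polynomials.** We set $\langle g,h\rangle=\frac1\pi\int_0^\pi gh$, with norm $\|\cdot\|$. Let $\mathcal T_k$ be the space of real homogeneous polynomials of degree $k$ in $(\cos x,\sin x)$, with $\mathcal T_{-1}=\{0\}$. We have $\mathcal T_{k-2}\subset\mathcal T_k$. A nonzero $g\in\mathcal T_k$ has at most $k$ zeros modulo $\pi$, and $g/\sin(\cdot-y)\in\mathcal T_{k-1}$ if $g(y)=0$. For $g\in\mathcal T_{M-1}$ we use the classical bounds
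$$\|g\|_\infty\le\sqrt M\|g\|,\qquad\|g'\|\le M\|g\|,\qquad|g(x)|\le e^{M|\operatorname{Im}x|}\|g\|_\infty.\tag{2}$$

**Linear algebra.** For vectors of the plane, $[\alpha,\beta]=\det(\alpha,\beta)$. We put $\Sigma=\operatorname{diag}(1,-1)$ and $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.

## 2 Non-Asymptotic Analysis of Support Recovery

### 2.1 Vanishing Derivatives Precertificate

Given nodes $z=(z_1,\dots,z_N)$, let $E_z$ be the span of the $\varphi(z_i),\varphi'(z_i)$, and let $\Pi_z$ be the orthogonal projector onto $E_z^\perp$. Let $p_z\in E_z$ be the vector of least norm such that $\eta_z=\Phi^*p_z$ satisfies $\eta_z(z_i)=1$ and $\eta_z'(z_i)=0$.

At a node repeated $k$ times, we use all derivatives of order less than $2k$. Thus $\eta_W=\eta_{(0,\dots,0)}$. We call $\eta_z$ *non-degenerate* if $|\eta_z|<1$ off the nodes and $1-\eta_z$ vanishes at such a node to order exactly $2k$.

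Noise moves the certificate at $x$ by at most $\|\Pi_z\varphi(x)\|\,\|w\|/\lambda$. This explains the form of our first result.

**Theorem 1.** *There are absolute constants $\varepsilon_0\in(0,\frac1{100}]$ and $\kappa_0>0$ with the following property. Let $\varphi$ be the filter (1) and $1\le N\le f_c$. If $z_1,\dots,z_N$, not necessarily distinct, lie in an arc of length $\varepsilon_0N/M$, then $\eta_z$ is non-degenerate and*
$$1-|\eta_z(x)|\ge\kappa_0\|\Pi_z\varphi(x)\|\qquad\text{for all }x\in\mathbb T.$$

### 2.2 Main Contribution

Split the distinct spikes $x_i$ into $L\ge1$ clusters of sizes $N_1,\dots,N_L$. Put $n=\max N_j$ and $\sigma_j=N_j/M$. For $x_i$ in cluster $j$, define
$$\Delta_i=\min\Big(\sigma_j,\ \min_{l\ne i}|x_i-x_l|\Big),\qquad\Lambda_i=a_i\,\frac{\Delta_i}{\sigma_j}\prod_{l\ne i}\Big(\frac{x_i-x_l}{\sigma_j}\Big)^2,\tag{3}$$
where $l$ runs over the same cluster only.

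**Theorem 2.** *There are absolute constants $\varepsilon_1,c,C>0$ with the following property. Let $\varphi$ be the filter (1) and $n\le f_c$. Assume that cluster $j$ lies within $\varepsilon_1\sigma_j$ of a point $\bar x_j$, and that these points are at mutual distances at least $C^n(\log L)/M$. If*
$$0<\lambda\le\frac{c^n}N\min_i\Lambda_i\qquad\text{and}\qquad\|w\|\le c\lambda,$$
*then:*

- *$(\mathcal P_\lambda)$ has a unique solution;*
- *this solution is a sum $\sum\hat a_i\delta_{\hat x_i}$ of exactly $N$ positive spikes;*
- *for every $i$,*
$$\frac{|\hat x_i-x_i|}{\Delta_i}+\frac{|\hat a_i-a_i|}{a_i}\le C^n\sqrt N\,\frac\lambda{\Lambda_i}\le\frac14.$$

Let $\Delta=\min\Delta_i$. The $k$-th spike of cluster $j$ satisfies
$$\prod_{l\neq i}|x_i-x_l|\ge(k-1)!\,(N_j-k)!\,\Delta^{N_j-1}\ge(N_j\Delta/2e)^{N_j-1}.$$
Hence $\Lambda_i\ge a_i(M\Delta/8)^{2N_j-1}$, and Theorem 2 has the following consequence.

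**Corollary 1.** *Let $2\le N\le f_c$ positive spikes lie in an arc of length $cN/f_c$. Let $\|w\|\le w_0$ and $\lambda=w_0/c>0$. If*
$$\Delta\ge\frac C{f_c}\Big(\frac{w_0}{\min a_i}\Big)^{1/(2N-1)},\tag{4}$$
*then $(\mathcal P_\lambda)$ has a unique solution, it has exactly $N$ spikes, and*
$$|\hat x_i-x_i|\le\frac{w_0}{a_if_c}\Big(\frac C{f_c\Delta}\Big)^{2N-2},\qquad|\hat a_i-a_i|\le w_0\Big(\frac C{f_c\Delta}\Big)^{2N-1}.$$

The choice of $\lambda$ requires only the noise level.

For general kernels we keep the hypotheses of [7]. The kernel is $\mathscr C^{2N+1}$ and bounded together with its derivatives, each $\Phi^*p$ vanishes at infinity if $X=\mathbb R$, the vectors $\varphi(0),\dots,\varphi^{(2N-1)}(0)$ are independent, and $\eta_W$ is non-degenerate.

**Theorem 3.** *Under these hypotheses there are $\sigma_1,c,C>0$, depending only on $\varphi$ and $N$, such that Theorem 2 holds with $L=1$, $\bar x_1=0$, $\varepsilon_1=1/4$ and this value of $\sigma_1$.*

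For $x_i=tz_i$ and $N\ge2$, each $\Lambda_i$ is proportional to $t^{2N-1}$, which gives back the recovery result of [7].

The proof of Theorem 2 has three steps.

**Step 1 (Section 3).** The function $f=1-\eta_z$ has one well, which contains the nodes, and oscillates elsewhere. We express $f$ and its variations through a $2\times2$ differential system. When all nodes coincide, the oscillations stay uniformly away from $0$ and $2$.

**Step 2 (Section 4).** We spread the nodes apart. Up to a small error this only transports $f$ along a vector field, so its critical values barely move. A differential inequality then gives the margin inside the well.

**Step 3 (Section 5).** We minimize the objective among $N$-spike measures near $m_0$. The margin shows that this local minimizer is the unique global one.

*Proof of Theorem 2.* Proposition 4, which rests on Theorem 1, verifies the hypotheses of Proposition 3 with $\varepsilon_1=\varepsilon_0/4$, $\kappa=\min(1,\kappa_0/2)$ and $B=C^n$. Proposition 3 gives the three conclusions, the bound $1/4$ being obtained by decreasing $c$. ∎

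### 2.3 Necessity of the Hypotheses

Condition (4) is optimal up to $C$. Indeed, let $w_0\le\min a_i$ and take equality in (4) with $C=1/e$. By [12, Theorem 2.4], there is such an $m_0$ and another positive $N$-spike measure, whose support is shifted by $\Delta/2$, with data at distance less than $w_0$.

The cluster width cannot be an arbitrarily large multiple of $N/M$ either.

**Proposition 1.** *For $N=f_c$ large, there are $N$ distinct points $x_i\in\mathbb T$ with $\min\eta_x<-4$. For these points and $w=0$, the solutions of $(\mathcal P_\lambda)$ cannot be positive $N$-spike measures with $\hat x=x+O(\lambda)$ as $\lambda\to0$.*

We do not claim that the factors $C^n\log L$ and $1/N$ in Theorem 2 are optimal.

## 3 Preliminaries

In Sections 3 and 4, $\varphi$ is the filter (1) and $\sigma=N/M$. After a translation, $z_1=0$ and $|z_i|\le\varepsilon\sigma$. Here $\varepsilon\le1/100$ is a small absolute constant, chosen after all the others. We put
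$$s_i=\sin(\cdot-z_i),\quad W=\prod_is_i^2,\quad d=M-2N,\quad V=W\mathcal T_{d-1},\quad\mu=\sqrt{M^2-4N^2},$$
and $D_b=\{x\in\mathbb C:|x|\le b\sigma\}$. Note that $d$ is odd.

The space $V$ is the orthogonal complement of $E_z$ in $\mathcal T_{M-1}$, and $p_z=\sqrt M\eta_z$. Hence $f=1-\eta_z$ is the orthogonal projection of $1$ onto $V$. If $K(x,y)$ is the reproducing kernel of $V$, then
$$K(x):=K(x,x)=M\|\Pi_z\varphi(x)\|^2,\qquad W(x)^2/\|W\|^2\le K(x)\le M.\tag{5}$$

### 3.1 Shape of the Precertificate

**Lemma 1.** *If $g\in\mathcal T_{M-1}$ has zeros $y_1,\dots,y_k$ in $D_{1/100}$, counted with multiplicity, then*
$$|g(x)|\le e^N\|g\|_\infty\prod_l\frac{|x-y_l|}{0.99\,\sigma}\qquad\text{on }D_1.$$
*On $D_{1/4}$, we have $|g|\le5^{-N}\|g\|_\infty$ if $k=2N$, and $|g|\le C\sigma^{-1/2}\|g\|$ if $k\ge2N-1$.*

*Proof.* Apply (2) and the maximum principle to $g/\prod(x-y_l)$. Then use $e(0.26/0.99)^2<1/5$ and $5^{-N}\sqrt M\le\sigma^{-1/2}$. ∎

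**Lemma 2.** *We have $\|\eta_z\|^2\le4\sigma$ and $\|f'\|\ge c\sigma^{-1/2}$. The function $f'$ has $2N-1$ zeros in the convex hull of the nodes. Its other zeros are $d$ simple zeros $\xi_1<\dots<\xi_d$ in $(\sigma/4,\pi-\sigma/4)$. The function $f$ is nonnegative on $[\xi_d-\pi,\xi_1]$, decreases on $[\xi_d-\pi,\min z_i]$ and increases on $[\max z_i,\xi_1]$. Moreover $f(\xi_1)>1$.*

*Proof.* Let $e_k=e^{2\mathrm ikx}$. In the complex span of $e_0,\dots,e_{f_c}$, the functions having all the zeros of $W$ form a subspace of codimension at most $2N$. The squared distances from the $e_k$ to this subspace add up to its codimension. So it contains some $g$ with $\|e_k-g\|^2\le2N/(f_c+1)\le4\sigma$ for some $k$. Since $\operatorname{Re}(e_{-k}g)\in V$, we get $\|\eta_z\|^2\le4\sigma$.

By (2) and Lemma 1, $|f|\le5^{-N}(1+2\sqrt N)<1$ on $D_{1/4}$.

The function $\eta_z$ changes sign at least $d+1$ times on $\mathbb T$. Otherwise some product of sines $g\in\mathcal T_{d-1}$ would have the sign of $\eta_z$, contradicting $\langle\eta_z,Wg\rangle=0$. These sign changes lie in $(\sigma/4,\pi-\sigma/4)$.

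Rolle's theorem gives $d$ zeros of $f'$ between the sign changes, and $2N-1$ in the hull of the nodes. This exhausts the $M-1$ possible zeros. In particular $f/W$ does not vanish in the hull. On each side of the hull, $f$ is monotone and crosses the value $1$ before the next critical point. The stated shape follows.

Finally, $\eta_z$ vanishes somewhere, so $1=\eta_z(0)^2\le2\pi\|\eta_z\|\|f'\|$. ∎

### 3.2 A Differential System

Let $V_-\subset V\subset V_+$ be the spaces of functions $W\sin^{d-1}(x)P(\cot x)$, where $P$ is a polynomial of degree at most $d-2$, $d-1$ and $d$ respectively. Since $z_1=0$, we have $V_+\subset\mathcal T_{M-1}$.

Let $\chi_1\in V_+\ominus V$ and $\chi_2\in V\ominus V_-$ be the unit vectors whose polynomials have positive leading coefficients. Set
$$\gamma=\langle\chi_2\cot,\chi_1\rangle>0,\qquad Y=\binom uv=\sqrt\gamma\,\sin x\binom{\chi_1}{\chi_2}=Wq.$$
Then $q\in\mathcal T_d^2$, the vector $q(0)$ is a nonzero multiple of $(1,0)^T$, and $u,v\perp W\mathcal T_{d-2}$. The Christoffel–Darboux formula in the variable $\cot x$ reads
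$$K(x,y)=\frac{[Y(x),Y(y)]}{\sin(y-x)},\qquad K(x)=[Y,Y'](x).\tag{6}$$

Let $\mathcal Sg(x)=\frac1\pi\,\mathrm{p.v.}\!\int_0^\pi\frac{g(y)}{\sin(y-x)}dy$. For odd $k$, this operator multiplies $e^{\mathrm ikx}$ by $\mathrm i\operatorname{sign}k$. Define the trigonometric polynomials
$$h=\mathcal SY,\qquad\tilde q=\mathcal S(W^2q),\qquad G(x)=\frac1\pi\,\mathrm{p.v.}\!\int_0^\pi Y(y)Y(y)^T\cot(y-x)\,dy.$$

For $g\in\mathcal T_{d-1}$, the function $y\mapsto(g(y)-g(x))/\sin(y-x)$ lies in $\mathcal T_{d-2}$. This gives the first identity below. The other two follow by applying the kernel (6) to $W$ and to $1$:
$$\mathcal S(W^2qg)=g\tilde q,\qquad[q,\tilde q]=1,\qquad f=[Y,h].\tag{7}$$

The matrix $\Psi=(Wq,\ \tilde q/W)$ has determinant $1$. We put
$$A=\Psi'\Psi^{-1},\quad R=\Psi\Sigma\Psi^{-1}=(q\tilde q^T+\tilde qq^T)J,\quad\ell=\tfrac12\operatorname{tr}(AR),\quad r=Rh,$$
and $R_i=R(z_i)$, $r_i=r(z_i)$. The matrices $A$ and $R$ are traceless, and
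$$Y'=AY,\qquad R^2=I,\qquad Rq=q,\qquad R\tilde q=-\tilde q.$$

**Lemma 3.** *There is a constant real matrix $A_0$ such that*
$$A=A_0+2\sum_iR_i\cot(x-z_i)=\ell R+\tfrac12R'R,\qquad\det\Big(A_0-2\mathrm i\sum_iR_i\Big)=M^2.\tag{8}$$
*Moreover,*
$$R'=2G'J,\qquad R(0)=\Sigma,\qquad G'(0)=\gamma I,\tag{9}$$
$$\ell r-2\sum_i\frac{r_i}{s_i}=h'-\tfrac12R'r,\tag{10}$$
$$f'=\sum_iF_i,\qquad\frac{\partial f}{\partial z_i}=-F_i,\qquad\text{where }F_i=\frac{2[r_i,Y]}{s_i}\in\mathcal T_{M-1}.\tag{11}$$

*Proof of (8).* The function $A-(W'/W)R$ is entire and $\pi$-periodic. Hence so is $A_0:=A-2\sum R_i\cot(x-z_i)$.

Since $W^2q\perp\mathcal T_{d-2}$, the function $\tilde q+\mathrm iW^2q$ contains only frequencies $k\ge d$. Add $\mathrm i$ times the first column of $\Psi$ to the second, which changes neither $A$ nor $\det\Psi$. The result has the form $\Psi_0(e^{2\mathrm ix})\operatorname{diag}(e^{-\mathrm iMx},e^{\mathrm iMx})$, with $\Psi_0$ holomorphic at $0$ and $\det\Psi_0=1$.

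Thus $A$ tends to a matrix of determinant $M^2$ as $\operatorname{Im}x\to+\infty$. By reflection and Liouville's theorem, $A_0$ is constant. Since $\cot\to-\mathrm i$, the determinant identity follows. The second expression for $A$ comes from $AR-RA=R'$ and $AR+RA=2\ell I$.

*Proof of (9).* As a function of $y$, the quotient $(q(y)\cos(y-x)-q(x))/\sin(y-x)$ lies in $\mathcal T_d^2$. Its coefficients of $e^{\pm\mathrm idy}$ do not depend on $x$. Integrating it against $W^2q^T$ shows that $G-q\tilde q^T$ is constant, so $R'=2G'J$.

Orthonormality of $\chi_1,\chi_2$ gives $G'(0)=\gamma I$. Differentiating $R^2=I$ then shows that $R(0)$ anticommutes with $J$, so $R(0)$ is symmetric. It is traceless and fixes $q(0)$, hence equals $\Sigma$.

*Proof of (10).* We have
$$\cot(y-z_i)-\cot(x-z_i)=\frac{\sin(x-y)}{s_i(x)s_i(y)}.\tag{12}$$
Applying $\mathcal S$ to $Y'=AY$ therefore gives $h'=Ah-2\sum r_i/s_i$. By (8), $Ah=\ell r+\frac12R'r$.

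*Proof of (11).* Differentiating $f=[Y,h]$ and using $\operatorname{tr}A=0$ gives $f'=\sum F_i$.

Next, differentiate in $z_i$ the conditions $f\in W\mathcal T_{d-1}$ and $\eta_z\perp W\mathcal T_{d-1}$. This shows that $F=-\partial f/\partial z_i$ is the unique function such that
$$F-2f\cot(\cdot-z_i)\in V,\qquad\langle F,Wg\rangle=2\langle\eta_z,Wg\cot(\cdot-z_i)\rangle\quad(g\in\mathcal T_{d-1}).$$
Since $\det R=-1$, we have $[r,q]=[q,h]=f/W$ and $[r,\tilde q]=[h,\tilde q]$. The first identity, taken at $z_i$, shows that $F_i$ satisfies the first condition. The second one and (7) give $\langle F_i,Wg\rangle=2g(z_i)[h,\tilde q](z_i)$.

Let $Z=[Y,\tilde q(z_i)]/s_i$. By (7), $Z\perp V$ and $Wg\cot(\cdot-z_i)-g(z_i)Z\in V$. Therefore
$$\langle\eta_z,Wg\cot(\cdot-z_i)\rangle=g(z_i)\langle1,Z\rangle=g(z_i)[h,\tilde q](z_i),$$
which is the second condition. ∎

**Lemma 4.** *Let $\rho=\gamma\sigma$. Then $N\gamma=M\rho\asymp\mu$ and $c/N\le\rho\le C$. On $D_{1/8}$ we have $|R'|\le C\gamma$ and $|h'|\le C/\sigma$. Moreover,*
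$$R_i=\Sigma+O(\varepsilon\rho),\qquad A_0=\gamma\begin{pmatrix}0&1-4N\\1+4N&0\end{pmatrix}+O(\varepsilon N\gamma).\tag{13}$$

*Proof.* By Lemma 1, $|\chi_1|,|\chi_2|\le C\sigma^{-1/2}$ on $D_{1/4}$. By the maximum principle, $|\chi_2\cot|\le C\sigma^{-3/2}$ there. Hence $\gamma\le\|\chi_2\cot\|\le C/\sigma$.

Consider the two paths that follow $[-\pi/2,\pi/2]$ but go around $D_{1/4}$ along its upper or lower boundary. For $x\in D_{1/8}$, both $G(x)$ and $h(x)$ are the averages of their defining integrals over these paths. On the paths,
$$|\sin(y-x)|\ge c|\sin y|,\qquad\int\frac{|Y|^2}{|\sin y|^2}|dy|\le C\gamma,\qquad\int\frac{|dy|}{|\sin y|^2}\le\frac C\sigma.$$
Differentiating under the integral gives $|G'|\le C\gamma$ and $|h'|\le C\sqrt{\gamma/\sigma}\le C/\sigma$. It follows that $R_i=\Sigma+O(\varepsilon\rho)$. By Cauchy's estimate, $R'=2\gamma J+O(\varepsilon\gamma)$ on $D_\varepsilon$.

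By (8),
$$A_0=(\ell-W'/W)R+\tfrac12R'R+2\sum_i(R-R_i)\cot(x-z_i).$$
At $x=0$ the first term is diagonal, and the others add up to $\gamma J\Sigma+4N\gamma J+O(\varepsilon N\gamma)$. This gives the off-diagonal entries of $A_0=(\alpha_{kl})$.

Since $R_i^2=I$, the diagonal entries of $R_i$ are $\pm1+O(\varepsilon^2\rho^2)$. The imaginary part of the determinant identity in (8) now gives $\alpha_{11}=O(\varepsilon N\gamma)$. As $\rho\le\gamma$, its real part gives
$$-\alpha_{12}\alpha_{21}=\mu^2+O(\varepsilon^2N^2\gamma^2).$$
Hence $N\gamma\asymp\mu$. Finally $N\rho\asymp\mu N/M\ge1/4$, because $\mu\ge M/2$ if $N\le M/4$, and $\mu\ge1$ in all cases. ∎

### 3.3 Coincident Nodes

The next lemma is proved in Appendix A.1.

**Lemma 5.** *There is an absolute $\delta>0$ such that, if $z=(0,\dots,0)$, then $\|f'\|^2\asymp\mu$ and $\delta\le f\le2-\delta$ on $[\xi_1,\xi_d]$.*

## 4 Non-Degeneracy of the Precertificate

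### 4.1 Alignment of the Vectors $r_i$

The key fact is that the $r_i$ are parallel up to an angle $O(\varepsilon/N)$. The factor $1/N$ is what allows a cluster of width proportional to $N$.

**Lemma 6.** *We have $\sup_{D_{b_1}}|r|\le C|r_1|$ for some absolute $b_1>0$, and*
$$r_i=\theta_ir_1+O(\varepsilon|r_1|/N),\qquad\theta_i=1+O(\varepsilon).\tag{14}$$
*Moreover $\|F_i\|\asymp\sqrt\gamma\,|r_1|$ and $\|f'\|\asymp N\sqrt\gamma\,|r_1|$.*

*Proof.* The subtraction formula for cotangents and Lemma 4 give
$$\frac1\pi\int_0^\pi\frac{YY^T}{s_is_j}=\frac{G(z_i)-G(z_j)}{\sin(z_i-z_j)}=\gamma\,(I+O(\varepsilon)),\tag{15}$$
where the quotient means $G'(z_i)$ if $z_i=z_j$. With (11) and Lemma 2, this yields $c\sigma^{-1/2}\le\|f'\|\le CN\sqrt\gamma\max|r_i|$. Hence
$$\max_i|r_i|\ge c/N.\tag{16}$$

Let $b_1$ be small, $\varepsilon\le b_1^2$ and $b\in\{b_1,b_1/2\}$. On the circle $|x|=b\sigma$, (8) and Lemma 4 give
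$$x/s_i=1+O(b_1),\qquad x\ell=2N(1+O(b_1)).$$
The coefficients on the left of (10) are scalars. So, for every real unit vector $e$, the maximum principle gives
$$\sup_{D_b}|e\cdot r|\le2\max_i|e\cdot r_i|+\frac{b\sigma}N\sup_{D_b}\big(|h'|+|R'||r|\big).$$
Since $r_1=r(0)$, the Schwarz lemma gives
$$|e\cdot(r_i-r_1)|\le\frac{2\varepsilon}b\sup_{D_b}|e\cdot r|.\tag{17}$$
Combining the two,
$$\sup_{D_b}|e\cdot r|\le4|e\cdot r_1|+\frac{2b\sigma}N\sup_{D_b}\big(|h'|+C\gamma|r|\big).\tag{18}$$

We use (18) twice. First take $b=b_1$ and the two coordinate vectors. For $b_1$ small enough, the term $C\gamma|r|$ is absorbed by the left side. With (16), we find
$$\sup_{D_{b_1}}|r|\le C|r_1|+C/N\le C\max|r_i|.$$
Fix $b_1$. For $\varepsilon$ small, (17) then gives $\sup_{D_{b_1}}|r|\le C|r_1|$ and $r_i=r_1+O(\varepsilon|r_1|)$.

Since $h=Rr$, Cauchy's estimate improves the bound on $h'$ to $|h'|\le C|r_1|/\sigma$ on $D_{b_1/2}$. Now apply (18) with $b=b_1/2$ and $e\perp r_1$. It gives $\sup|e\cdot r|\le C|r_1|/N$, and (17) gives $|e\cdot r_i|\le C\varepsilon|r_1|/N$. This proves (14).

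Finally, (15) gives $\langle F_i,F_j\rangle=4\gamma|r_1|^2(1+O(\varepsilon))$, which proves the norm estimates. ∎

### 4.2 Transport of the Oscillations

**Proposition 2.** *We have $\|f'\|^2\asymp\mu$, and $\delta/2\le f\le2-\delta/2$ on $[\xi_1,\xi_d]$.*

*Proof.* Consider the nodes $tz_i$ for $t\in[0,1]$. All objects now depend on $t$, and the previous lemmas hold for each $t$. By (11), $\partial_tf=-\sum z_iF_i$.

On $\Omega=[\sigma/8,\pi-\sigma/8]$, the functions $k_i=\sin x/s_i$ satisfy $k_i=1+O(\varepsilon)$ and $k_i'=O(\varepsilon/\sigma)$. Write
$$F_i=k_i(\theta_ig_0+g_i),\qquad g_0=\frac{2[r_1,Y]}{\sin x},\qquad g_i=\frac{2[r_i-\theta_ir_1,Y]}{\sin x}\in\mathcal T_{M-1}.$$
By Lemma 6, $\|g_i\|\le C\|f'\|/N^2$ for $i\ge1$.

The vector field $\psi=\sum z_i\theta_ik_i/\sum\theta_ik_i$ satisfies $|\psi|\le\varepsilon\sigma$ and $|\psi'|\le C\varepsilon$ on $\Omega$. It is chosen so that $g_0$ cancels in
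$$\omega:=\partial_tf+\psi f'=\sum_{i\ge1}(\psi-z_i)k_ig_i.$$
By (2) and $\sigma M=N$,
$$\sup_\Omega|\omega|\le C\varepsilon\frac{\|f'\|}{\sqrt M},\qquad\|\omega'\|_{L^2(\Omega)}\le C\varepsilon\|f'\|.\tag{19}$$

Each $F_i$ has $2N-1$ zeros at the nodes and norm $O(\|f'\|/N)$. So Lemma 1 and Cauchy's estimate give, on $D_{1/8}$,
$$|f'|\le C\sigma^{-1/2}\|f'\|,\qquad|\partial_tf'|\le C\varepsilon\sigma^{-1/2}\|f'\|.$$
On $\Omega$ we integrate by parts:
$$2\int_\Omega f'\,\partial_tf'=2\int_\Omega\omega'f'-\int_\Omega\psi'f'^2-\psi f'^2\Big|_{\partial\Omega}.$$
Together these estimates give $\big|\frac d{dt}\|f'\|^2\big|\le C\varepsilon\|f'\|^2$. By Lemma 5, $\|f'\|^2\asymp\mu\le M$ for all $t$.

The critical points $\xi_j(t)$ are simple, hence smooth in $t$, and they lie in $\Omega$. By (19),
$$\Big|\frac d{dt}f(\xi_j(t))\Big|=|\omega(\xi_j)|\le C\varepsilon.$$
We conclude by Lemma 5, taking $C\varepsilon\le\delta/2$. ∎

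### 4.3 The Margin Inside the Well

*Proof of Theorem 1.* We have $1-|\eta_z|=\min(f,2-f)$. By Lemma 2 and Proposition 2, $2-f\ge\delta/2$ everywhere, and $f\ge\delta/2$ on $[\xi_1,\xi_d]$. In view of (5), it remains to prove that
$$K\le CMf^2\qquad\text{on }[\xi_d-\pi,\xi_1].\tag{20}$$
Non-degeneracy then follows from the lower bound in (5). By symmetry we only treat $[0,\xi_1]$.

*Size and direction of $r_1=(r^u,r^v)^T$.* Lemmas 4 and 6 and Proposition 2 give $|r_1|^2\asymp1/N$. Next,
$$0=\langle f',1\rangle=2\sum_i[r_i,h(z_i)]=2\sum_i[r_i,R_ir_i].$$
By (13), (14) and $1/N\le C\rho$, this implies $|r^ur^v|\le C\varepsilon\rho|r_1|^2$.

This inequality holds along the whole path $tz$, on which $r_1$ is continuous and nonzero. At $t=0$ the function $\chi_1$ is odd, so $r^u=\sqrt\gamma\langle\chi_1,1\rangle=0$. By continuity,
$$|r^u|\le C\varepsilon\rho|r_1|.\tag{21}$$

*Near the nodes.* Let $0\le x\le b_2\sigma$, with $b_2\le b_1/2$. From $RY=Y$ and $R=\Sigma+O(b_2)$ we get $|v|\le Cb_2|Y|$. Also $h=\Sigma r_1+O(b_2|r_1|)$.

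Fix $b_2$ small. Since $f\ge0$, (21) gives $f=[Y,h]\ge\frac12|Y||r_1|$. By (6) and (8),
$$K=\tfrac12[Y,R'Y]\le C\gamma|Y|^2\le CN\gamma f^2\le CMf^2.$$

*On $[b_2\sigma,\xi_1]$.* Here $f'\ge0$. By (8) and (13), the off-diagonal entries of $A$ are $(1\mp4N)\gamma+O(\varepsilon N\gamma)$, and its diagonal entries are $O(M)$. So $K=[Y,AY]$ satisfies
$$\rho|Y|^2\le K/M+C|uv|.$$

By (11), (14) and (21),
$$|u|\le CN^{-1/2}f'\sin x+C\varepsilon\rho|v|.$$
Since $\chi_2$ is a unit vector of $V$, we also have $|v|\le\sqrt{\gamma K}\sin x$. For $\varepsilon$ small, these three inequalities give
$$|uv|+\rho|Y|^2\le CK/M+C\sqrt{\gamma/N}\,f'\sqrt K\sin^2x.$$

Because $A^2$ is a scalar matrix, $K'=[Y,A'Y]=-2\sum[Y,R_iY]/s_i^2$. Therefore
$$|K'|\le\frac{CN}{\sin^2x}\big(|uv|+\rho|Y|^2\big),\qquad\text{so}\qquad(\sqrt K)'\le\frac{C\sigma}{\sin^2x}\sqrt K+C\sqrt M\,f'.$$
The integral of $\sigma/\sin^2x$ over $[b_2\sigma,\xi_1]$ is bounded by an absolute constant. Grönwall's lemma and the bound at $b_2\sigma$ give (20). ∎

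## 5 Building the Solution

### 5.1 From the Margin to Exact Recovery

In this subsection the kernel and the scales $\sigma_j$ are arbitrary. Let $\varepsilon_1\le1/4$, and suppose that the intervals $I_j=[\bar x_j-2\varepsilon_1\sigma_j,\bar x_j+2\varepsilon_1\sigma_j]$ are disjoint. Call $z$ *admissible* if it consists of $N_j$ distinct points in each $I_j$. For a measure $\nu$, put
$$\mathfrak m_j(\nu)=\max_{0\le k<2N_j}\Big|\int_{I_j}\Big(\frac{x-\bar x_j}{\sigma_j}\Big)^kd\nu\Big|.$$
Given $\kappa\in(0,1]$ and $B\ge1$, we consider the following hypotheses, for all admissible $z$.

- **(H1)** The vectors $\varphi(z_i),\varphi'(z_i)$ are independent, $\|p_z\|\le B\sqrt N$, $\eta_z$ is non-degenerate, and $1-|\eta_z|\ge\kappa\|\Pi_z\varphi\|$ on $X$.
- **(H2)** For $x\in I_j$, $\|\Pi_z\varphi(x)\|\le B\prod_{z_l\in I_j}((x-z_l)/\sigma_j)^2$.
- **(H3)** If $\nu$ consists of at most $2N_j$ atoms in each $I_j$, then $\sum_j\mathfrak m_j(\nu)^2\le B^2\|\Phi\nu\|^2$.

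**Proposition 3.** *Assume (H1)–(H3), and let cluster $j$ lie within $\varepsilon_1\sigma_j$ of $\bar x_j$. Suppose that*
$$0<\lambda\le\varepsilon_1\kappa\,c^nB^{-5}N^{-1}\min\Lambda_i,\qquad\|w\|\le\kappa\lambda/4.$$
*Then $(\mathcal P_\lambda)$ has a unique solution, made of $N$ positive spikes, and*
$$\mathcal E_i:=\frac{|\hat x_i-x_i|}{\Delta_i}+\frac{|\hat a_i-a_i|}{a_i}\le C^nB^2\sqrt N\,\frac\lambda{\Lambda_i}.$$

*Proof. A candidate.* Let $\hat m=\sum\hat a_i\delta_{\hat x_i}$ minimize the objective under the constraints $\hat a_i\ge0$ and $|\hat x_i-x_i|\le\varepsilon_1\Delta_i$. Then $\hat x$ is admissible.

Put $\nu=\hat m-m_0$. Since $\eta_x\le1$, with equality at the $x_i$, we have $\nu(X)\ge\langle p_x,\Phi\nu\rangle$. Comparing the objective at $\hat m$ and at $m_0$ gives
$$\tfrac12\|\Phi\nu\|^2\le\langle w-\lambda p_x,\Phi\nu\rangle.$$
Hence $\|\Phi\nu\|\le4B\sqrt N\lambda$, and
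$$\sum_j\mathfrak m_j(\nu)^2\le16B^4N\lambda^2.\tag{22}$$

*Error bounds.* Fix a cluster $j$ and rescale so that $\bar x_j=0$ and $\sigma_j=1$. With $l$ running over that cluster, let
$$\pi_i=\prod_{l\ne i}(x_i-x_l)^2,\qquad Q_i(y)=\prod_{l\ne i}(y-x_l)(y-\hat x_l).$$
For $|y-x_i|\le\Delta_i/4$, each factor of $Q_i$ has modulus between $\frac12|x_i-x_l|$ and $\frac32|x_i-x_l|$. So on this interval,
$$4^{-n}\pi_i\le Q_i\le4^n\pi_i,\qquad|Q_i'|\le C^n\pi_i/\Delta_i.$$
Integrating $(y-\hat x_i)Q_i$ and $Q_i$ against $\nu$ over $I_j$ gives
$$a_i|x_i-\hat x_i|Q_i(x_i)\le C^n\mathfrak m_j(\nu),\qquad|\hat a_iQ_i(\hat x_i)-a_iQ_i(x_i)|\le C^n\mathfrak m_j(\nu).$$
As $\Lambda_i=a_i\Delta_i\pi_i$ and $\Delta_i\le1$, we obtain $\mathcal E_i\le C^n\mathfrak m_j(\nu)/\Lambda_i$. With (22), this proves the error bound. For $c$ small it also gives $\mathcal E_i<\varepsilon_1$, so no constraint is active.

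*The certificate.* Let $p=(\Phi m_0+w-\Phi\hat m)/\lambda$ and $\eta=\Phi^*p$. The first order conditions give $\eta(\hat x_i)=1$ and $\eta'(\hat x_i)=0$. Therefore
$$p=p_{\hat x}+\Pi_{\hat x}(w+\Phi m_0)/\lambda.\tag{23}$$
By (H2),
$$a_i\|\Pi_{\hat x}\varphi(x_i)\|\le C^nB\Lambda_i\mathcal E_i^2\le C^nB\,\mathfrak m_j(\nu)^2/\Lambda_i.$$
Summing over $i$ and using (22), we get
$$\|\Pi_{\hat x}\Phi m_0\|\le\frac{C^nB^5N\lambda^2}{\min\Lambda_i}\le\frac{\kappa\lambda}4.$$
By (23) and (H1), $|\eta-\eta_{\hat x}|\le\frac\kappa2\|\Pi_{\hat x}\varphi\|\le\frac12(1-|\eta_{\hat x}|)$. So $|\eta|<1$ off the $\hat x_i$, and $\hat m$ solves $(\mathcal P_\lambda)$.

Any other solution has the same $p$. It is thus supported on the $\hat x_i$ and has the same image under $\Phi$. By independence of the $\varphi(\hat x_i)$, it equals $\hat m$. ∎

**Remark.** The last inequality also gives $\eta''(\hat x_i)<0$, so the Hessian of the objective in $(\hat a,\hat x)$ is positive definite. By the implicit function theorem, $(\hat a,\hat x)$ is a $\mathscr C^{k-1}$ function of $(\lambda,w)$ when $\varphi$ is $\mathscr C^k$, $k\ge2$.

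### 5.2 Checking the Hypotheses for the Ideal Low-Pass Filter

**Lemma 7.** *Let $1\le N\le f_c$ and $\sigma=N/M$. Let $\nu$ be a combination of Dirac masses and of their derivatives, of total multiplicity at most $2N+1$, supported in $[-\sigma/100,\sigma/100]$. For $g$ holomorphic near $D_3$,*
$$|\nu(g)|\le C^N\|\Phi\nu\|\sup_{D_3}|g|.$$

*Proof.* Let $k=\lfloor M/(2N+1)\rfloor$, so that $1/(6\sigma)\le k\le1/(2\sigma)$. Put
$$\zeta=e^{2\mathrm ikx}-1,\qquad\omega(x)=\frac1k\sum_{l=0}^{k-1}e^{2\mathrm i(l-f_c)x}.$$
The map $x=\log(1+\zeta)/(2\mathrm ik)$ sends the disc $|\zeta|\le1/2$ into $D_3$. There $\operatorname{Re}(1+\zeta)^{l/k}\ge1/3$, so $|\omega|\ge e^{-3N}/3$. The support of $\nu$ lies in $|\zeta|\le1/100$.

Let $P(\zeta)$, of degree at most $2N$, be the Hermite interpolant of $g/\omega$ on that support. Newton's formula and Cauchy's estimates give $|P|\le C^N\sup|g|$ for $|\zeta|\le2$.

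The function $\tilde g=\omega P(\zeta)$ is a combination of the $e^{2\mathrm ilx}$ with $|l|\le f_c$. Hence $|\nu(g)|=|\nu(\tilde g)|\le\sqrt M\|\tilde g\|\|\Phi\nu\|$. We conclude with $\sqrt M\|\omega\|\le\sqrt{6N}$. ∎

**Proposition 4.** *In the setting of Theorem 2, with $\varepsilon_1=\varepsilon_0/4$ and a large enough constant in the separation condition, (H1)–(H3) hold with $\kappa=\min(1,\kappa_0/2)$ and $B=C^n$.*

*Proof.* Let $E_j,\Pi_j,p_j,\eta_j$ be the objects of Section 2.1 for the nodes in $I_j$ alone. Theorem 1 applies to $\eta_j$, and $\|p_j\|\le2\sqrt{N_j}$ by Lemma 2.

Hypothesis (H2) follows from $\|\Pi_z\varphi\|\le\|\Pi_j\varphi\|$ and Lemma 1, applied to $\Phi^*\Pi_j\varphi(x)$.

*Interactions.* Put
$$\theta=\max_j\sum_{k\ne j}\frac1{M|\bar x_j-\bar x_k|}.$$
If the centres are at distances at least $C_0^n(\log L)/M$, then $\theta\le CC_0^{-n}$. So each quantity $C^n\theta$ below is as small as we wish when $C_0$ is large.

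Let $X_j$ be the set of points of $\mathbb T$ whose nearest centre is $\bar x_j$. Let $U_j$ be the union of $X_j$ with the complex disc $|x-\bar x_j|\le3\sigma_j$. Take $g_k=\Phi\nu_k$, where $\nu_k$ has multiplicity at most $2N_k$ in $I_k$.

Apply Lemma 7 first to $\nu_k$ and $\frac{\sin M(x-\cdot)}{M\sin(x-\cdot)}$, then to $\nu_j$ and $\Phi^*g_k$. For $k\ne j$ we get
$$\sup_{U_j}|\Phi^*g_k|\le\frac{C^n\|g_k\|}{M|\bar x_j-\bar x_k|},\qquad|\langle g_j,g_k\rangle|\le\frac{C^n\|g_j\|\|g_k\|}{M|\bar x_j-\bar x_k|}.\tag{24}$$
Schur's test gives $\sum\|g_j\|^2\le2\|\sum g_j\|^2$. With Lemma 7, this proves (H3) and the independence in (H1).

*Norm of $p_z$.* Write $p_z=\sum g_j$ with $g_j\in E_j$, and put $g^j=\sum_{k\ne j}g_k$. Then
$$p_j=(I-\Pi_j)p_z=g_j+(I-\Pi_j)g^j,\qquad p_z=p_j+\Pi_jg^j.$$
By (24), $\max\|g_j\|\le2\sqrt n+C^n\theta\max\|g_j\|$, so $\max\|g_j\|\le4\sqrt n$. Also $\|p_z\|^2=\sum\langle p_j,g_j\rangle\le2\sqrt{2N}\,\|p_z\|$, which is the required bound. Using (24) again,
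$$\sup_{U_j}|\Phi^*g^j|\le C^n\theta,\qquad\sup_{X_j}|\eta_z-\eta_j|\le C^n\theta.\tag{25}$$

*The margin.* Let $|x-\bar x_j|\le\sigma_j/100$. We can write $\Pi_j\varphi(x)=\Phi\nu$, where $\nu-\delta_x$ is a combination of the $\delta_{z_l},\delta'_{z_l}$ with $z_l\in I_j$. By Lemma 7, (25) and Theorem 1,
$$|\eta_z(x)-\eta_j(x)|=|\nu(\Phi^*g^j)|\le C^n\theta\|\Pi_j\varphi(x)\|\le\tfrac12(1-|\eta_j(x)|).$$

When $|x-\bar x_j|=\sigma_j/100$, Lemma 7 applied to $\nu$ and $\prod((\cdot-z_l)/\sigma_j)^2$ gives $\|\Pi_j\varphi(x)\|\ge c^n$. By Theorem 1, Lemma 2 and Proposition 2, it follows that $1-|\eta_j|\ge c^n$ wherever $|x-\bar x_j|\ge\sigma_j/100$.

With (25), we obtain $|\eta_z-\eta_j|\le\frac12(1-|\eta_j|)$ on all of $X_j$. So $\eta_z$ is non-degenerate, and on $X_j$,
$$1-|\eta_z|\ge\tfrac12(1-|\eta_j|)\ge\tfrac{\kappa_0}2\|\Pi_z\varphi\|.\qquad∎$$

## 6 Conclusion

For the ideal low-pass filter, the BLASSO recovers the exact support of clustered positive spikes without any non-degeneracy assumption. For one cluster it reaches the resolution limit up to a factor independent of $N$, $f_c$ and the geometry. We have not computed the constants. The largest admissible cluster width and the smallest admissible distance between clusters remain to be determined.

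## A Remaining Proofs

### A.1 Proof of Lemma 5

**The norm of $f'$.** Let $t_j$ be the orthonormal polynomials for the counting measure on $\{-f_c,\dots,f_c\}$. These discrete Chebyshev polynomials satisfy $t_0=M^{-1/2}$ and the classical recurrence
$$kt_j(k)=\beta_{j+1}t_{j+1}(k)+\beta_jt_{j-1}(k),\qquad\beta_j^2=\frac{j^2\mu_j^2}{4(4j^2-1)},\quad\mu_j=\sqrt{M^2-j^2}.$$
The coefficient of $e^{2\mathrm ikx}$ in $\eta_W$ is $\hat\eta_k=\sum_{j<2N}t_j(0)t_j(k)$. By Christoffel–Darboux, $k\hat\eta_k=-\beta_{2N}t_{2N}(0)t_{2N-1}(k)$. Therefore
$$\|f'\|^2=\frac{4\beta_{2N}^2}M\prod_{j=1}^N\frac{\beta_{2j-1}^2}{\beta_{2j}^2}\asymp\frac{\mu^2}M\prod_{j=1}^N\frac{\mu_{2j-1}^2}{\mu_{2j}^2},$$
because $j^2/(4j^2-1)$ decreases from $1/3$ to $1/4$. The sequence $\mu_j$ is log-concave. So the last product lies between $M/\mu$ and $\mu_1\mu_{2N-1}/\mu^2\le\sqrt2M/\mu$. Thus $\|f'\|^2\asymp\mu$.

**A scalar equation.** Here (13) holds with $\varepsilon=0$, and (8) gives $(16N^2-1)\gamma^2=\mu^2$. Since $\chi_1$ is odd, the first coordinate of $r_1$ vanishes. So $U=f'\sin x$ is a multiple of $u$. Eliminating $v$ from $Y'=AY$, we find
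$$U''+QU=0,\qquad Q=M^2-\frac{2N(2N-1)}{\sin^2x}.$$
The function $f$ is symmetric about $\pi/2$, so $T:=\xi_1\le\pi/2$ and we may work on $(0,\pi/2]$. There $Q$ increases. Since $U>0$ on $(0,T)$ and vanishes at both ends, $Q(T)>0$. Put
$$k=\sqrt{Q(T)},\qquad\tau=\pi/k,\qquad H=f(T)>1,\qquad H_1=|f''(T)|/k^2.$$

We use Sturm's comparison theorem in the following form. If $Z_l''+Q_lZ_l=0$, $Z_l(0)=0$, $Z_l'(0)=1$ and $Q_2\le Q_1$, then $Z_2\ge Z_1$ up to the first positive zero of $Z_1$.

It shows that the arch of $|U|$ starting at $T$ lies below $|U'(T)|\sin(k(x-T))/k$. It also shows that each later arch in $[T,\pi/2]$ lies below the mirror image of the previous one, as in [15]. Since $1/\sin x$ decreases, the areas of these arches of $f'$ decrease, and the first is at most $2H_1$. Hence
$$H-2H_1\le f\le H\qquad\text{on }[T,\pi/2].\tag{26}$$

**Lower bound.** Let $Z(t)=U(T-t)/|U'(T)|$. Then $Z''+k^2Z=\Gamma Z$, where
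$$\Gamma(t)=Q(T)-Q(T-t)=2N(2N-1)\frac{\sin t\,\sin(2T-t)}{\sin^2T\,\sin^2(T-t)}$$
is nonnegative and increasing. By comparison, $\tau\le T$ and $Z\ge\sin(kt)/k$ on $[0,\tau]$. Multiplying the equation by $1+\cos kt$ and integrating gives
$$\frac H{H_1}\ge k^2\int_0^\tau Z=2+\int_0^\tau\Gamma Z\,(1+\cos kt)\,dt\ge2+\frac{\Gamma(\tau/2)}{2k^2}.$$

We claim that $\Gamma(\tau/2)\ge ck^2$. If $T\le4\tau$, this follows from $\Gamma(t)\ge2\sin^2t/T^4$.

If $T>4\tau$, then $\Gamma(2\tau)\ge3k^2/4$. Otherwise $Q>k^2/4$ on $[T-2\tau,T]$, and $U$ would vanish in $[T-2\tau,T)$. Moreover, for $t=\tau/2$, concavity of the sine gives
$$\sin4t\le4\sin t,\quad\sin(2T-4t)\le4\sin(2T-t),\quad\sin(T-t)\le2\sin(T-4t).$$
So $\Gamma(2\tau)\le64\,\Gamma(\tau/2)$, and the claim follows.

We have shown that
$$H\ge(2+c)H_1.\tag{27}$$
By (26) and $H>1$, $f$ is bounded below on $[T,\pi/2]$ by an absolute positive constant.

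**Upper bound.** Since $f$ is the projection of $1$, we have $\int_0^{\pi/2}f^2=\int_0^{\pi/2}f$. We shall prove that
$$\int_0^Tf^2\ge\frac58H\int_0^Tf,\qquad\int_T^{\pi/2}f^2\ge(H-H_1)\int_T^{\pi/2}f.\tag{28}$$
With (27), this gives $1\ge H\min\big(\frac58,1-\frac1{2+c}\big)$. Hence $H\le2-\delta$, which completes the proof.

For the first inequality in (28), let $S(t)=f(T-t)/H$ on $[0,T]$, extended by zero. Let $S_0(t)=(1+bt)e^{-bt}$, with $b>0$ chosen so that $\int_0^\infty S_0=\int_0^\infty S$.

By Lemma 2, $f'$ is a multiple of a product of sines, so $-S'(t)/t$ is log-concave on $(0,T)$. On the other hand $-S_0'(t)/t$ is an exponential. Thus $\{S'<S_0'\}$ is an interval. As $S-S_0$ vanishes at $0$ and at infinity, it is first nonnegative, then nonpositive. It has integral zero and $S+S_0$ decreases, so $\int(S-S_0)(S+S_0)\ge0$. This gives
$$\int S^2\ge\int S_0^2=\tfrac58\int S.$$

For the second inequality, let $g=1/(Q\sin x)$ on $[T,\pi/2]$. This is a series in odd powers of $1/\sin x$ with positive coefficients. Differentiating term by term shows that $-g'\sin x$ and $g''\sin x$ are nonnegative and nonincreasing.

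The function $\Theta=f+gU'-g'U$ satisfies
$$\Theta(T)=H-H_1,\qquad\Theta'=g''\sin x\,(H-f)'.$$
Since $H-f\ge0$ vanishes at $T$, an integration by parts gives $\Theta\ge H-H_1$. Next, using $U(T)=U(\pi/2)=0$,
$$\int_T^{\pi/2}f(\Theta-f)=-\int_T^{\pi/2}gf'^2\sin x-\int_T^{\pi/2}(-g'\sin x)(H^2-f^2)'\le0.$$
The last integral is nonnegative by the same integration by parts, since $0\le f\le H$. Hence $\int f^2\ge\int f\Theta\ge(H-H_1)\int f$. ∎

### A.2 Proof of Theorem 3

By Proposition 3, it suffices to check (H1)–(H3) for small $\sigma_1$, with constants depending on $\varphi$ and $N$.

The divided differences $\varphi[y_1,\dots,y_k]$, $1\le k\le2N$, are continuous in $y\in\mathbb R^{2N}$ and independent at $y=0$. They are therefore uniformly independent for small $y$. For $\nu$ supported on $y$, Newton's formula reads
$$\Phi\nu=\sum_k\varphi[y_1,\dots,y_k]\int\prod_{l<k}(x-y_l)\,d\nu,$$
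and this gives (H3).

Now take $y=(z_1,z_1,\dots,z_N,z_N)$. The independence in (H1) follows. The constraints defining $p_z$ say that $\langle p_z,\varphi[y_1,\dots,y_k]\rangle$ equals $1$ for $k=1$ and $0$ otherwise. So $p_z\to p_{(0,\dots,0)}$ as $z\to0$. The remainder in Newton's formula gives
$$\Pi_z\varphi(x)=\prod_l(x-z_l)^2\ \Pi_z\varphi[y,x],\qquad1-\eta_z(x)=-\prod_l(x-z_l)^2\ \langle p_z,\varphi[y,x]\rangle.$$

The first identity gives (H2). As $(z,x)\to0$, the last scalar product tends to $\eta_W^{(2N)}(0)/(2N)!<0$. This gives (H1) on a fixed neighbourhood of $0$. Outside that neighbourhood $\sup|\eta_W|<1$, and $\eta_z\to\eta_W$ uniformly. ∎

### A.3 Proof of Proposition 1

Let
$$S(y)=\cos Ny+\frac{\sin Ny}{N\tan y}\in\mathcal T_N.$$
It has sign $(-1)^k$ at $k\pi/N$ for $0\le k\le N$, so it has $N$ simple zeros $x_i$ in $\mathbb T$. For $N=f_c$ and these nodes, $V=\mathbb RS^2$. Hence $1-\eta_x=S^2\|S\|^2/\|S^2\|^2$.

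The second term of $S$ is bounded by $1$ and tends to $0$ almost everywhere. So $\|S\|^2\to1/2$ and $\|S^2\|^2\to3/8$. Since $S(0)=2$, we get $\eta_x(0)\to-13/3$.

Fix a large $N$, and suppose that there were positive $N$-spike solutions with $\hat x=x+O(\lambda)$. Then $\Pi_{\hat x}\Phi m_0=O(\lambda^2)$, and (23) gives $p\to p_x$ as $\lambda\to0$. This contradicts $|\Phi^*p|\le1$. ∎

## References

[1] D. Batenkov, B. Diederichs, G. Goldman and Y. Yomdin. The spectral properties of Vandermonde matrices with clustered nodes. arXiv:1909.01927.

[2] D. Batenkov, G. Goldman and Y. Yomdin. Super-resolution of near-colliding point sources. arXiv:1904.09186.

[3] F. Bekerman, A. Figalli and A. Guionnet. Transport maps for β-matrix models and universality. *Comm. Math. Phys.* 338, 2015.

[4] P. Borwein and T. Erdélyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.* 316, 2000.

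[5] E. J. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.* 67, 2014.

[6] Y. de Castro and F. Gamboa. Exact reconstruction using Beurling minimal extrapolation. *J. Math. Anal. Appl.* 395, 2012.

[7] Q. Denoyelle, V. Duval and G. Peyré. Support recovery for sparse deconvolution of positive measures. arXiv:1506.08264.

[8] V. Duval. A characterization of the Non-Degenerate Source Condition in super-resolution. arXiv:1712.06373.

[9] V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.* 15, 2015.

[10] T. N. E. Greville. On stability of linear smoothing formulas. *SIAM J. Numer. Anal.* 3, 157–170, 1966.

[11] P. Liu and H. Ammari. Super-resolution of positive near-colliding point sources. arXiv:2212.00536.

[12] P. Liu, Y. He and H. Ammari. A mathematical theory of resolution limits for super-resolution of positive sources. arXiv:2211.13541.

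[13] L. Lorch and P. Szego. A Bessel function inequality connected with stability of least square smoothing. *Proc. Amer. Math. Soc.* 17, 330–332, 1966.

[14] A. P. Magnus. Painlevé-type differential equations for the recurrence coefficients of semi-classical orthogonal polynomials. *J. Comput. Appl. Math.* 57, 1995.

[15] E. Makai. On a monotonic property of certain Sturm–Liouville functions. *Acta Math. Acad. Sci. Hungar.* 3, 165–172, 1952.

[16] V. I. Morgenshtern and E. J. Candès. Super-resolution of positive sources: the discrete setup. arXiv:1504.00717.

[17] C. Poon and G. Peyré. Multi-dimensional sparse super-resolution. arXiv:1709.03157.

[18] C. A. Tracy and H. Widom. Fredholm determinants, differential equations and matrix models. *Comm. Math. Phys.* 163, 1994.

[19] H. S. Wilf. The stability of smoothing by least squares. *Proc. Amer. Math. Soc.* 15, 933–937, 1964.

[20] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.
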